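# Planning in Robust Factored MDPs with Linear Value Functions: A Polynomial Time Case and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored Markov Decision Processes (MDPs) describe exponentially many states using a few local variables. If the optimal value function is close to the span of a local basis that admits efficient variable elimination, approximate linear programming estimates it in polynomial time. It has been open whether this extends to *robust* factored MDPs, where an adversary selects the transition probabilities from given sets. We show that it does not unless NP = RP, even with two actions, constant width, and exponentially small approximation error. For *additive* value functions we then determine the complexity. If variable elimination produces tables with at most $J$ entries, we give a planner whose running time has exponent $O(J)$ and whose loss is proportional to the approximation error. This exponent is optimal up to a factor of $\log J$ under the randomized Exponential Time Hypothesis. The planner requires neither closure of the basis under Bellman backups nor a bound on the size of the uncertainty sets.

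## 1 Introduction

In many sequential decision problems, such as network maintenance or the control of an epidemic, the state is a list of variables that each evolve according to a few others. Factored MDPs (Boutilier et al., 1995) represent such problems compactly. They are intractable in general, but a classical positive result applies when the optimal value function is within $\varepsilon$ of the span of a local basis. The approximate linear program (ALP) then estimates optimal values to within $O(H\varepsilon)$ over horizon $H$ (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003). Guestrin et al. (2003) solve this program in time polynomial in the model size and in $J$, the size of the largest table created by variable elimination.

Transition probabilities are usually estimated from data. Robust MDPs account for this by optimizing against the worst probabilities in a given set (Satia and Lave, 1973; Iyengar, 2005; Nilim and El Ghaoui, 2005). Delgado et al. (2011) extended the factored ALP to this setting and obtained a non-convex multilinear program. To our knowledge, it has since remained unknown whether *any* polynomial-time algorithm achieves a guarantee like that of the ALP for robust factored MDPs.

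The difficulty is that the robust Bellman operator is a maximum of minima, so the functions satisfying the Bellman inequality do not form a convex set. Iterating the operator and projecting onto the basis avoids this issue, but can multiply the error at every step (**Sec.** 3).

We answer the question in the negative. Unless NP = RP, no such algorithm exists, even when $J$ is constant, there are two actions, and $\varepsilon$ is exponentially small (**Thm.** 2).

We also show that the standard *additive* basis, with one table per state variable, is an exception. For it we compute values to within $O(H\varepsilon)$, and a policy with loss $O(H^2\varepsilon)$, in polynomial time for every fixed $J$ (**Thm.** 1). The exponent of the running time is $O(J)$, and this is nearly optimal even for independent Markov chains that share only an action. With a simulator of an unknown nominal model, the planner yields a polynomial-time robust learning algorithm (**Cor.** 1).

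Our planner is a linear program over *distributions* of value tables. It has three ingredients: 1) each time step gets its own distribution over pairs of value functions satisfying that step's Bellman inequality; 2) consecutive steps must agree only on the distribution of each individual table; and 3) variable elimination, applied to distributions over tables, represents each step compactly. A solution need not correspond to any sequence of value functions satisfying all the inequalities. It is accurate nonetheless, because the error of an additive function can be controlled one table at a time.

### 1.1 Related Works

For robust factored MDPs, Liu et al. (2024) use mixed-integer programming, and Schnitzer et al. (2025) give linear programs for the adversary's inner minimization. Neither obtains a running time polynomial in the number of state variables. Deng et al. (2022) study *optimistic* planning, where the probabilities are chosen in the agent's favor and the Bellman inequalities remain convex. They observe that a local basis only sees marginals of the transition, so that the factors may be correlated. We use this observation in **Def.** 1.

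Convex formulations and exact algorithms for robust MDPs are given by Grand-Clément and Petrik (2022), Asadi et al. (2026), and Zhong and Ye (2026). Their size grows with the number of states. With function approximation, Tamar et al. (2014) require a condition relating the uncertainty sets to the discount factor. Perolat et al. (2015) and Panaganti et al. (2022) require that the algorithm's own Bellman backups can be approximated. We assume this only of the optimal value function.

Existing hardness results do not cover our setting. Mundhenk et al. (2000) make no assumption on the value function. Wiesemann et al. (2013) use non-rectangular uncertainty, whereas ours is rectangular. Petrik and Zilberstein (2011) prove hardness of minimizing the Bellman residual, which holds already for explicit MDPs where the ALP succeeds. Kane et al. (2022) prove hardness with a linear value function, but without efficient variable elimination. Our reduction borrows their use of a falsified clause to locate a wrong bit, and the exponentially small terminal values of Weisz et al. (2021).

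Writing a dynamic program on a tree as a linear program over local distributions is a standard technique (Martin et al., 1990), which Bienstock and Muñoz (2018) combine with discretization. It suffices for one time step of our problem, but the constraints of all steps together can have large width. Zhang et al. (2024) relax fixed points to distributions that are fixed in expectation. Agreement in expectation is too weak for our purpose (**Sec.** 3).

## 2 Preliminaries

We consider episodes of $H$ steps with finite state and action spaces $\mathcal S$ and $\mathcal A$. We write $x=(s,a)$, and $\|\cdot\|$ denotes the maximum norm. At step $h$ the agent receives $r_h(x)$. Nature then chooses the next-state distribution from a nonempty compact set $\mathcal P_h(x)$, separately for each $(h,x)$. The robust Bellman operator is

$$T_hV(s)=\max_{a}\Big\{r_h(s,a)+\min_{P\in\mathcal P_h(s,a)}\mathbb E_{s'\sim P}V(s')\Big\}.$$

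The optimal robust values satisfy $V^*_{H+1}=0$ and $V^*_h=T_hV^*_{h+1}$ (Iyengar, 2005). Let $Q_h^*(s,a)$ be the expression in braces for $V=V^*_{h+1}$. The robust value $V^\pi_h$ of a deterministic policy satisfies the same recursion with $a=\pi_h(s)$. The *loss* of $\pi$ is $\|V_1^*-V_1^\pi\|$. These operators are monotone and commute with adding constants, so they are non-expansive.

### 2.1 Robust Factored MDPs and Additive Value Functions

Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$ with $|\mathcal S_i|\le\kappa$. The action consists of one or more variables. A *scope* is a set of variables, and a *table* is a real function of the variables in a scope.

**Definition 1.** A *robust factored MDP* $M$ has the following structure at each step $h$.

- The reward $r_h$ is a sum of $L$ tables whose norms sum to at most $R$, where $R\ge1$.
- Each state variable $i$ has a nonempty compact set $U_{h,i}(x)$ of distributions on $\mathcal S_i$. This set depends only on the variables in a parent scope $\mathrm{Pa}_{h,i}$.
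- The tuples of single-variable marginals of members of $\mathcal P_h(x)$ are exactly the elements of $\prod_iU_{h,i}(x)$.

**Remark 1.** In the usual model, $\mathcal P_h(x)$ consists of product distributions, and our lower bounds use only these. The planner allows arbitrary correlations and does not need to know them.

Let $|M|$ be the length of the model's description, with all steps listed. For a table $u$ on $\mathcal S_i$, put

$$\rho_{h,i}(x;u)=\min_{p\in U_{h,i}(x)}\langle p,u\rangle .$$

We assume that this can be computed to accuracy $\delta$ in time polynomial in $|M|$, $\|u\|$ and $1/\delta$. This holds for intervals, polytopes, and total variation or KL balls.

**Definition 2.** A *basis* is a collection of scopes of state variables. Its span consists of all sums of tables on these scopes. Its *approximation error* is

$$\varepsilon=\max_{h}\ \min_{v\in\text{span}}\|V_h^*-v\|.$$

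The *additive* basis has scopes $\{1\},\dots,\{n\}$. For tables $w=(w_1,\dots,w_n)$, we write $V_w(s)=\sum_iw_i(s_i)$.

Any basis with disjoint scopes becomes additive after merging the variables of each scope. The expectation of $V_w$ depends only on marginals, so

$$T_hV_w(s)=\max_aQ_h(s,a;w),\qquad Q_h(x;w)=r_h(x)+\sum_{i=1}^n\rho_{h,i}(x;w_i).\tag{1}$$

Writing $\operatorname{avg}$ for the uniform average, we also have

$$\min V_w=\sum_i\min w_i,\qquad\max V_w=\sum_i\max w_i,\qquad\operatorname{avg}V_w=\sum_i\operatorname{avg}w_i.\tag{2}$$

### 2.2 Variable Elimination

Variable elimination maximizes a sum of tables by processing the variables in a given order (Dechter, 1999). For each variable, it adds the tables that contain the variable, two at a time, and maximizes over that variable. At the end it adds the remaining constants. Each table is used once, so the computation forms a tree.

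The relevant scopes at step $h$ are the reward scopes, the basis scopes $Z$, and their parent scopes $\bigcup_{i\in Z}\mathrm{Pa}_{h,i}$. As in Guestrin et al. (2003), an elimination order is given for each step. **We let $J$ be the largest number of entries of any table that occurs.** Thus $J$ is constant when the variable domains and the induced width are bounded. There may still be exponentially many states and joint actions.

## 3 Standard Approaches Do Not Suffice

*Projected value iteration* sets $\hat V_h$ to be the additive function closest to $T_h\hat V_{h+1}$. It is correct when $\varepsilon=0$ and arithmetic is exact. Otherwise it can be unstable, as the following variant of the examples of Tsitsiklis and Van Roy (1996) shows.

**Proposition 1.** For each $H\ge2$ there is a factored MDP with three binary variables and $\varepsilon>0$ on which projected value iteration has error at least $2\big((3/2)^{H-1}-1\big)\varepsilon$. This holds for both maximum-norm and uniform least-squares projection.

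*Proof.* Let $s\in\{\pm1\}^3$. There is one action, which replaces every variable by the majority

$$\operatorname{maj}(s)=\tfrac12(s_1+s_2+s_3-s_1s_2s_3).$$

The only reward is $r_H=c(s_1+s_2+s_3)/3$ with $c>0$, so $V_h^*=c\operatorname{maj}$ for $h<H$. The function $s_1s_2s_3$ has constant magnitude and is orthogonal to all additive functions. In either norm, the unique projection of $\operatorname{maj}$ is therefore $(s_1+s_2+s_3)/2$. Hence $\varepsilon=c/2$ and $\hat V_1=(3/2)^{H-1}r_H$. Evaluate at $(1,1,1)$. ∎

The ALP avoids this growth by imposing the inequalities $V_{w^h}\ge T_hV_{w^{h+1}}$ for all steps together. In the robust case one might replace each inequality by its convex hull, but this is unsound.

For example, take one binary variable and zero rewards, and let nature choose any distribution. Then $T_hV_{w'}=\min w'$. The table $w=(-1,-1)$ satisfies the inequality with $w'=(1,-1)$ and with $w'=(-1,1)$. The convex hull thus admits $w=(-1,-1)$ with $w'=0$, although $V^*=0$ and $\varepsilon=0$. Our program excludes this by tracking the whole distribution of each table.

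## 4 Algorithm

Throughout **Secs.** 4 and 5 the basis is additive. Fix an accuracy $\eta\in(0,1]$ and set

$$K=L+2n,\qquad\delta=\frac{\eta}{6\kappa H^2K},\qquad B=10H^2R.$$

Round each reward entry, and each value of $\rho_{h,i}$, deterministically to a multiple of $\delta$ within distance $\delta$. Let $\bar Q_h$ be the resulting version of (1), so that $|\bar Q_h-Q_h|\le K\delta$. A *grid table* has entries in $\delta\mathbb Z\cap[-B,B]$.

Let $\mathcal C_h$ be the set of pairs $(w,w')$ of $n$-tuples of grid tables that satisfy

$$\max_{s,a}\big[\bar Q_h(s,a;w')-V_w(s)\big]\le0.\tag{3}$$

We seek a distribution $\mu_h$ on each $\mathcal C_h$ such that, for every $i$ separately,

$$\text{the law of }w_i'\text{ under }\mu_h\ =\ \text{the law of }w_i\text{ under }\mu_{h+1}.\tag{4}$$

For $h=H$ we instead require $w'=0$.

### 4.1 Variable Elimination over Distributions

The bracket in (3) is a sum of $K$ tables: the rounded reward tables, the rounded tables $\rho_{h,i}(\cdot\,;w_i')$, and the tables $-w_i$. Consider its variable elimination tree. Each unknown $w_i$ or $w_i'$ occurs at exactly one leaf.

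Every node computes its output table as a fixed function of an *input*:

- At a leaf, the input is the grid table $w_i$ or $w_i'$. Reward leaves have a trivial input.
- At a maximization node, the input is the table of its child.
- At an addition node, the input is the pair of tables of its children.

Every table that can arise has at most $J$ entries. Each entry is a multiple of $\delta$ of magnitude at most $K(B+\delta)$. There are thus at most

$$D=\big(2K(B/\delta+1)+1\big)^J$$

such tables on a given scope, and at most $D^2$ inputs at a node.

Our linear program has a probability distribution $q_\nu$ over the inputs of each node $\nu$ in each of the $H$ trees. It has three kinds of constraints, all linear in these probabilities.

- **(C1)** The law of each child's output equals the corresponding marginal of its parent's input.
- **(C2)** The output of each root is at most $0$ with probability one.
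- **(C3)** The distribution at leaf $w_i'$ of tree $h$ equals the distribution at leaf $w_i$ of tree $h+1$. For $h=H$ it is the point mass at $0$.

> **Algorithm 1: RobustPlanner**
>
> 1. Build the $H$ trees and the constraints (C1)–(C3). Set $\hat w^{H+1}=0$.
> 2. For each $h=1,\dots,H$:
>    - Find a feasible point minimizing $\sum_i\operatorname{avg}\mathbb E[w_i]$, where $w_i$ is drawn from its leaf in tree $h$.
>    - Store $\hat w_i^h=\mathbb E[w_i]$ for every $i$.
> 3. Return $\hat V_h=V_{\hat w^h}$ and the policy $\pi_h(s)\in\arg\max_a\bar Q_h(s,a;\hat w^{h+1})$.

**Lemma 1.**

1. For every feasible point there are distributions $\mu_h$ on $\mathcal C_h$ under which each $w_i$ and $w_i'$ has the distribution of its leaf. In particular, (4) holds.
2. If $(w^h,w^{h+1})\in\mathcal C_h$ for all $h$ and $w^{H+1}=0$, then there is a feasible point whose leaf distributions are the point masses at these tables.

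*Proof.* For the first claim, sample tree $h$ from the top down. Draw the root's input from its distribution. Given the input of a node, draw the input of each child $\nu$ from $q_\nu$, conditioned on producing the table already chosen for that child. By (C1) and induction, these conditioning events have positive probability and every node's input has law $q_\nu$.

Each unknown occurs at one leaf, so the sampled leaves define a pair $(w,w')$. Variable elimination on this pair reproduces all the sampled tables. By (C2), the pair satisfies (3).

For the second claim, run variable elimination on each pair and place a point mass at each node's input. ∎

### 4.2 Runtime

The program has $\mathrm{poly}(|M|)\,D^2$ variables and constraints, with constraint coefficients in $\{0,\pm1\}$. We solve it $H$ times with different objectives. The total time is $(|M|R/\eta)^{O(J)}$. To evaluate $\pi_h(s)$, we fix $s$ and eliminate the action variables, which takes time polynomial in $|M|$, $J$ and $R/\eta$.

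## 5 Error Analysis

**Theorem 1.** Let $M$ be a robust factored MDP for which the additive basis has approximation error $\varepsilon$. Without knowing $\varepsilon$, **Alg.** 1 runs in time $(|M|R/\eta)^{O(J)}$ and returns functions and a policy satisfying

$$\max_h\|\hat V_h-V_h^*\|\le4\kappa H\varepsilon+\eta,\qquad\|V_1^*-V_1^\pi\|\le4\kappa H^2\varepsilon+\eta.$$

We compare the output with any additive sequence $v_1,\dots,v_H$ satisfying $\|v_h\|\le2HR$. Set $v_{H+1}=0$ and

$$\beta=\max_h\|v_h-T_hv_{h+1}\|,$$

so that $\beta\le5HR$. We can represent $v_h$ by tables $v_{h,i}$ of norm at most $4HR$. To do so, take differences from a reference state in each coordinate, and add the value at the reference state to the first table. Below, $k=H-h+1$.

The first lemma shows that agreement of individual tables prevents underestimation.

**Lemma 2.** For every feasible point, every $h$ and every $s$,

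$$\mathbb E_{\mu_h}V_w(s)\ge v_h(s)-k(\beta+K\delta).$$

*Proof.* Define

$$\Phi_h(w)=\min_s\big(V_w(s)-v_h(s)\big)=\sum_i\min(w_i-v_{h,i}),\tag{5}$$

where the equality is (2). Let $(w,w')\in\mathcal C_h$. Since $V_{w'}\ge v_{h+1}+\Phi_{h+1}(w')$, monotonicity gives

$$V_w\ \ge\ T_hV_{w'}-K\delta\ \ge\ T_hv_{h+1}+\Phi_{h+1}(w')-K\delta\ \ge\ v_h+\Phi_{h+1}(w')-\beta-K\delta.$$

Therefore

$$\mathbb E_{\mu_h}\Phi_h(w)\ge\mathbb E_{\mu_h}\Phi_{h+1}(w')-\beta-K\delta.$$

Each summand in (5) depends on one table. Hence (4) implies

$$\mathbb E_{\mu_h}\Phi_{h+1}(w')=\mathbb E_{\mu_{h+1}}\Phi_{h+1}(w)$$

for $h<H$. For $h=H$ the left side is zero. Induction gives $\mathbb E_{\mu_h}\Phi_h(w)\ge-k(\beta+K\delta)$. Finally, $V_w(s)-v_h(s)\ge\Phi_h(w)$ for every $s$. ∎

**Lemma 3.** The program is feasible, and $\operatorname{avg}\hat V_h\le\operatorname{avg}v_h+k(\beta+3K\delta)$.

*Proof.* Put $\Delta=\beta+2K\delta$. Obtain $w^h$ by adding $k\Delta$ to the first table of $v_h$ and rounding all entries to the nearest multiple of $\delta$. Set $w^{H+1}=0$. The entries have magnitude at most $4HR+H\Delta+\delta/2\le B$, and

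$$\|V_{w^h}-v_h-k\Delta\|\le n\delta/2.$$

For all $s$ and $a$,

$$\begin{aligned}\bar Q_h(s,a;w^{h+1})&\le T_hv_{h+1}(s)+(k-1)\Delta+n\delta/2+K\delta\\&\le V_{w^h}(s)+\beta+n\delta+K\delta-\Delta\\&\le V_{w^h}(s).\end{aligned}$$

Thus $(w^h,w^{h+1})\in\mathcal C_h$, and Lemma 1 supplies a feasible point. Its objective value for step $h$ is at most $\operatorname{avg}v_h+k\Delta+n\delta/2$. The minimum is no larger. ∎

**Lemma 4.** $\|\hat V_h-v_h\|\le(2\kappa-1)\,k\,(\beta+3K\delta)$.

*Proof.* Let $e=\hat V_h-v_h$ and $\alpha=k(\beta+3K\delta)$. Lemmas 2 and 3 give $\min e\ge-\alpha$ and $\operatorname{avg}e\le\alpha$. Any table $u$ with at most $\kappa$ entries satisfies

$$\max u-\min u\le\kappa(\operatorname{avg}u-\min u).$$

By (2), the additive function $e$ satisfies the same inequality. Hence

$$\max e\le\kappa\operatorname{avg}e-(\kappa-1)\min e\le(2\kappa-1)\alpha.\qquad∎$$

*Proof of Theorem 1.* Let $v_h$ be a best additive approximation of $V_h^*$. Since $\|V_h^*\|\le HR$ and zero is additive, $\|v_h\|\le2HR$. Non-expansiveness gives $\beta\le2\varepsilon$. By Lemma 4,

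$$\|\hat V_h-V_h^*\|\le\|\hat V_h-v_h\|+\varepsilon\le\kappa k(4\varepsilon+6K\delta).\tag{6}$$

This proves the first bound. It also gives, for every $x$,

$$\big|\bar Q_h(x;\hat w^{h+1})-Q_h^*(x)\big|\le E_h:=\kappa(k-1)(4\varepsilon+6K\delta)+K\delta.\tag{7}$$

Consequently $Q_h^*(s,\pi_h(s))\ge V_h^*(s)-2E_h$. Non-expansiveness of the backup for $\pi$ yields

$$\|V_h^*-V_h^\pi\|\le2E_h+\|V_{h+1}^*-V_{h+1}^\pi\|.$$

The loss is therefore at most $2\sum_hE_h\le4\kappa H^2\varepsilon+6\kappa H^2K\delta=4\kappa H^2\varepsilon+\eta$. ∎

Because errors grow only polynomially, the planner can also be run on an estimated model. The proof is in **Appx.** A.

**Corollary 1.** Suppose each $U_{h,i}(x)$ is a total variation ball of known radius around an unknown nominal distribution that depends only on $\mathrm{Pa}_{h,i}$. Suppose that rewards and scopes are known, and that a simulator samples a nominal next state for any $(h,x)$. Then

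$$O\!\left(\frac{J\kappa^2H^7R^2}{\eta^2}\Big(\kappa+\log\frac{nHJ}{\zeta}\Big)\right)$$

samples and one call to **Alg.** 1 give a policy of loss at most $4\kappa H^2\varepsilon+2\eta$, with probability at least $1-\zeta$.

**Discussion.** For fixed $\kappa$, the value error has the same order as the bound for the ordinary ALP. The planner is more restricted than the factored ALP in two respects: its running time is exponential in $J$, and (5) requires disjoint scopes. We next show that neither restriction can be dropped.

## 6 Hardness

**Theorem 2.** Consider robust factored MDPs with product transitions, $\kappa=4$, $R\le n$ and $\varepsilon\le2^{-n}$. Let each $U_{h,i}(x)$ be either a single distribution or the set of all distributions on two values. Unless NP = RP, no randomized polynomial-time algorithm estimates $V_1^*(s)$ at a given state to within $1/4$, or outputs an efficiently computable policy of loss at most $1/4$. This holds in each of the following cases.

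- **(a)** The basis is additive and there is one action variable. Each state variable has only itself and the action as parents. Each reward table involves only one state variable and the action. Here $J=4|\mathcal A|$.
- **(b)** There are two actions, all basis scopes have at most three variables, and $J\le128$.

Under the randomized Exponential Time Hypothesis, neither task can be solved in time $|M|^{o(J/\log J)}$ in case (a).

We use three published results.

1. If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF, then NP = RP (Valiant and Vazirani, 1986).
2. If this problem can be solved in randomized time $O(2^{cN})$ on $N$ variables for every $c>0$, then so can 3-SAT, and the hypothesis fails (Calabro et al., 2008).
3. For every $c>0$, a 3-CNF can be rewritten in time $2^{cN}\mathrm{poly}(N)$ as a disjunction of at most $2^{cN}$ 3-CNFs on the same variables, each with $O_c(N)$ clauses (Impagliazzo et al., 2001).

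Fix a 3-CNF $F$ with $N\ge2$ variables, $m$ clauses, and a unique solution $z$. We assume that no clause repeats a variable. We build a model whose backups turn an exponentially small function encoding $z$ into a large one.

### 6.1 Slots and Challenges

For each $u=(i,j)\in[N]^2$, introduce a state variable $s_u\in\{0,1\}^2$, called a *slot*. Define

$$I_u(y)=\mathbf 1\big[y=(z_i,z_j)\big],$$

and call $y$ *correct* for $u$ when $I_u(y)=1$. The functions $I_u$ appear only in the analysis.

Fix a target slot $\tau=(i_1,i_2)$ and a number $\theta>0$. A *challenge* is a list of at most four *items*. An item $\iota$ consists of a slot $u$, a test set $Y_\iota\subseteq\{0,1\}^2$, and possibly a replacement value $y_\iota$. There are $A=4m+5$ challenges.

The challenge *Pay* has one item, with slot $\tau$, an empty test set, and no replacement.

Every other challenge is specified by a position $e\in\{1,2\}$, a bit $b$, and a clause $C$. Write $i=i_e$. The clause $C$ is either a clause of $F$ or the unit clause asserting that variable $i$ equals $b$. The items are as follows.

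- One item tests that entry $e$ of slot $\tau$ equals $b$. It has no replacement.
- For each literal of $C$, asserting that variable $j$ equals $\sigma$, one item tests that the second entry of slot $(i,j)$ differs from $\sigma$. Its replacement is $(b,\sigma)$.

Given weights $\lambda_\iota$, define the gain of an item on slot $u$, and of a challenge $a$, by

$$f_\iota(y)=\theta\,\mathbf 1[y\notin Y_\iota]+\lambda_\iota\max\{0,\ I_u(y_\iota)-I_u(y)\},\qquad G_a(s)=\sum_{\iota\in a}f_\iota(s_{u(\iota)}).\tag{8}$$

The second term of $f_\iota$ is omitted when there is no replacement.

**Lemma 5.** If every $\lambda_\iota\ge\theta$, then $\min_aG_a(s)=\theta I_\tau(s_\tau)$ for every state $s$.

*Proof.* All gains are nonnegative, and Pay has gain $\theta$.

Suppose $s_\tau$ is correct. A challenge with a failed test has gain at least $\theta$. If all its tests pass, then $b=z_i$, so $z$ satisfies $C$. Choose a literal of $C$ with $z_j=\sigma$. Slot $(i,j)$ is incorrect, because its test passed, while its replacement $(b,\sigma)$ is correct. The gain is again at least $\theta$.

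Suppose $s_\tau$ is incorrect. Choose a position $e$ whose entry $b$ differs from $z_i$, where $i=i_e$. By uniqueness, $F$ together with the corresponding unit clause is unsatisfiable. The second entries of the slots $(i,1),\dots,(i,N)$ form an assignment, which therefore falsifies one of these clauses $C$.

The challenge $(e,b,C)$ passes every test. All its replacements are incorrect, since $b\ne z_i$. Its gain is zero. ∎

### 6.2 One Round of Amplification

Write $W(s)=\sum_uc_uI_u(s_u)$. The sign $\pm$ below is negative in case (a) and positive in case (b).

**Lemma 6.** Set $\gamma=1$ in case (a) and $\gamma=1/(16A)$ in case (b). From $F$, $\tau$ and $\theta\le1/2$, one can construct in polynomial time a sequence of steps, called a *round*, with the structure stated in **Thm.** 2 and the following property. If every $c_u\ge\theta/\gamma$, then backing up $\pm W$ through the round gives $\pm(W+\theta I_\tau)$, and all intermediate functions lie in the span of the basis.

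*Proof for case (a).* The round is a single step whose actions are the challenges. The agent receives $-\theta$ for each failed test. For each item with a replacement, nature may overwrite its slot by that replacement with any probability in $[0,1]$. These items concern distinct slots. All other slots remain unchanged.

The reward is a sum of one table per slot. A slot is tested at most twice, so each table has norm at most $2\theta\le1$.

Against $-W$, nature overwrites a slot whenever this makes it correct, and keeps it otherwise. With $\lambda_\iota=c_{u(\iota)}\ge\theta$, the value of action $a$ is therefore $-W(s)-G_a(s)$. Maximizing over $a$ and applying Lemma 5 gives $-W-\theta I_\tau$. ∎

In case (b) the roles are exchanged. Nature selects the challenge, and the agent decides on the replacements one at a time. The construction is in **Appx.** B.

### 6.3 Completing the Reduction

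*Proof of Theorem 2.* The model consists of sweeps $j=1,\dots,p$, in temporal order. Sweep $j$ contains one round for each target slot, with $\theta=\gamma(1+\gamma)^{-j}\le1/2$. Choose $p=O(n/\gamma)$ so that $N^2(1+\gamma)^{-p}\le2^{-n}$. The model has polynomial size and is constructed without knowing $z$.

Start from the terminal function

$$\tilde V_{H+1}=\pm(1+\gamma)^{-p}\sum_uI_u$$

and set $\tilde V_h=T_h\tilde V_{h+1}$. By Lemma 6, backing up through sweep $j$ raises the coefficients, one at a time, from $(1+\gamma)^{-j}$ to $(1+\gamma)^{-j+1}$. Hence every $\tilde V_h$ lies in the span, and $\tilde V_1=\pm\sum_uI_u$.

The actual terminal function is zero. By non-expansiveness,

$$\|V_h^*-\tilde V_h\|\le\|\tilde V_{H+1}\|\le2^{-n}\quad\text{for all }h,$$

which establishes the bound on $\varepsilon$.

Fix $i$ and consider two states that differ only in slot $(i,i)$, where they hold $(0,0)$ and $(1,1)$. Their values under $\tilde V_1$ differ by exactly one, and the sign of the difference determines $z_i$. Since $1/4+2^{-n}<1/2$, estimates of $V_1^*$ to within $1/4$ reveal this sign.

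For policies, prepend a step without reward in which the agent sets slot $(i,i)$ to one of these two values. The backup of $\tilde V_1$ remains additive, so the bound on $\varepsilon$ still holds. The worse choice loses at least $1-2\cdot2^{-n}>1/4$. The first action of a policy with loss at most $1/4$ therefore reveals $z_i$.

In either case, repetition and majority voting recover all of $z$ with high probability. A polynomial-time algorithm would thus imply NP = RP.

For the last claim, first write $F$ as a disjunction of $2^{cN}$ formulas with $O_c(N)$ clauses. At least one has $z$ as its unique solution. Each gives an instance of case (a) with $|M|=\mathrm{poly}(N)$ and $J=O_c(N)$. An algorithm with running time $|M|^{o(J/\log J)}$ takes time $2^{o(N)}$ on such an instance. Run it with this time limit on every formula, and check the resulting assignments against $F$. This finds $z$ in time $2^{cN+o(N)}$ for every $c>0$, contradicting the hypothesis. ∎

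**Remark 2.** The distributions on two values form the KL ball of radius $\ln2$ around the uniform distribution on those values. The KL ball around a point mass contains only that point mass. Case (a) therefore also applies to KL uncertainty sets of constant radius.

**Discussion.** The hardness is caused by the adversary. With the same scopes, bases and values of $J$, but known transition probabilities, the factored ALP runs in polynomial time and estimates values to within $2H\varepsilon$.

## 7 Future Work

In case (b), the network that includes nature's choices as additional variables has large width, although $J$ is constant. We do not know whether overlapping scopes become tractable when that larger network also has bounded width. We also do not know whether the policy loss in **Thm.** 1 can be reduced to $O(H\varepsilon)$. Finally, our linear program is large even for moderate $J$, and it would be useful to find an adaptive discretization that works well on typical instances.

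## A Learning from a Simulator

We prove Corollary 1. Set $\xi=\eta/(8\kappa H^3R)$.

**Estimating the model.** At each step, query the simulator at uniformly random $x$. Each assignment to a parent scope occurs with probability at least $1/J$. By Hoeffding's inequality and a union bound over subsets, the empirical distribution of $t$ samples on $\kappa$ values has total variation error above $\xi$ with probability at most $2^\kappa e^{-2t\xi^2}$.

There are at most $nHJ$ conditional distributions. A Chernoff bound on their sample counts shows that

$$O\big(J\xi^{-2}(\kappa+\log(nHJ/\zeta))\big)$$

queries per step estimate all of them to within $\xi$, with probability at least $1-\zeta$. Assume this event. Run **Alg.** 1 on the model whose balls have the given radii and the empirical centers. Denote its version of (1) by $Q_h'$.

**Comparing the backups.** Each point of a true ball is within $\xi$ of the empirical ball: move it along the segment toward the empirical center until it enters that ball. The same holds with the roles exchanged. Using (2),

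$$|Q_h'(x;w)-Q_h(x;w)|\le\xi\sum_i(\max w_i-\min w_i)\le2\xi\|V_w\|.\tag{9}$$

Let $v_h$ be the best additive approximations of the true values. By (9), their residual in the empirical model is at most $2\varepsilon+4HR\xi$. Lemma 4, applied to that model, gives

$$\|\hat V_h-v_h\|\le(2\kappa-1)\,k\,(2\varepsilon+4HR\xi+3K\delta).$$

**Bounding the loss.** For $h<H$, the rounded value of $Q_h'(x;\hat w^{h+1})$ differs from $Q_h^*(x)$ by at most

$$K\delta+\|\hat V_{h+1}-v_{h+1}\|+4HR\xi+\varepsilon\ \le\ E_h+\big(8\kappa(k-1)+4\big)HR\xi,$$

with $E_h$ as in (7). For $h=H$ the difference is at most $E_H=K\delta$. As in the proof of **Thm.** 1, the loss is at most twice the sum of these bounds. The additional loss is at most $8\kappa H^3R\xi=\eta$. ∎

## B Amplification with Two Actions

We prove Lemma 6 in case (b). Number the challenges $\ell=1,\dots,A$.

**Variables and basis.** In addition to the slots, introduce bits $d_1,\dots,d_{A-1}$, and fix the constants $d_0=0$ and $d_A=1$. Call challenge $\ell$ *selected* if $d_{\ell-1}<d_\ell$. At least one challenge is always selected, and any one challenge can be the only one selected.

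Each challenge also has four registers with values in $\{0,1\}^2$, which are reused in every round. Each of its items $\iota$ is assigned its own register $t_\iota$. The basis scopes are the individual slots and the sets $\{d_{\ell-1},d_\ell,t\}$, where $t$ is a register of challenge $\ell$ and constants are omitted.

**The round.** The first step has no reward. It copies slot $u(\iota)$ into $t_\iota$ for every item, and lets nature choose the distribution of each bit $d_\ell$ freely.

There follows one step for each item. For an item $\iota$ of challenge $\ell$, on slot $u$, this step is as follows.

1. The reward is $\theta$ if $\ell$ is selected and $t_\iota\notin Y_\iota$. Otherwise it is zero.
2. If $\ell$ is selected and the item has a replacement, the agent's binary action chooses $y=t_\iota$ or $y=y_\iota$. Otherwise $y=t_\iota$.
3. Slot $u$ is overwritten by $y$ with probability $2\gamma$.

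In every step, variables that are not mentioned keep their values.

**Width.** Each basis scope other than a slot is its own parent scope, except in the first step. There its parent scope is a single slot or register. In an item step, the parents of slot $u$ are $s_u$, $t_\iota$, $d_{\ell-1}$, $d_\ell$ and the action. Every other slot is its own parent.

Eliminate the slots, then the action, then the registers, and finally the bits in order. The largest table has $4\cdot4\cdot2\cdot2\cdot2=128$ entries.

**Backups.** We proceed backward from $W$. Suppose that the function after the step for item $\iota$ is a nonnegative combination of the slot indicators, plus a sum of basis tables on bits and registers. Let $c$ be the coefficient of $I_u(s_u)$, and set $\lambda_\iota=2\gamma c$.

Backing up this step replaces $c$ by $c-\lambda_\iota$ and adds

$$\lambda_\iota I_u(t_\iota)+\mathbf 1[d_{\ell-1}<d_\ell]\,f_\iota(t_\iota),\tag{10}$$

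with $f_\iota$ as in (8). Indeed, when the agent has a choice, it takes the larger of $I_u(t_\iota)$ and $I_u(y_\iota)$. Expression (10) is a table on a basis scope. The assumed form is thus preserved, and every intermediate function lies in the span.

There are at most $4A$ items, so

$$\lambda_\iota\ge2\gamma(1-2\gamma)^{4A}c_u\ge2\gamma(1-8A\gamma)c_u=\gamma c_u\ge\theta.$$

It remains to back up the first step, which substitutes $t_\iota=s_{u(\iota)}$. The first terms in (10) restore the coefficients removed from the slots. The result is

$$W(s)+\min_d\sum_{\ell\text{ selected}}G_\ell(s).$$

Here the minimum over product distributions is attained at a deterministic choice of bits. Gains are nonnegative, some challenge must be selected, and any single one can be. The minimum therefore equals $\min_\ell G_\ell(s)$, which is $\theta I_\tau(s_\tau)$ by Lemma 5. ∎
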